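\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\convex}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\prof}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{From Approximate Centers of Gravity\\ to Second-Order Volume Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting-plane methods rely on Gr\"unbaum's theorem, but they can only query an approximation of the center of gravity. We prove a partition theorem in which the normalized error $z$ of that approximation enters at first order only through the third moments of the body, and otherwise through $|z|^2/2$. Both coefficients are optimal. It follows that, for $(\log d)/d\ll\varepsilon\ll1$, averaging $(1+o(1))\,d/(2\varepsilon)$ random points of a $d$-dimensional body suffices for every cut through the average to remove a fraction $(1-\varepsilon)/e$ of the volume. This number is optimal, constant included, and replaces the order $d/\varepsilon^2$ of Bertsimas and Vempala. We also determine the exact limit of the worst-case guarantee when the number of points is any fixed multiple of $d$.
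\end{abstract}

\section{Introduction}
\label{sec:intro}
We show that replacing the center of gravity of a convex body by an average of random points costs much less than existing partition theorems suggest. There are two reasons: a) a cut that is almost extremal in Gr\"unbaum's theorem has a normal that is almost fixed by the third moment tensor of the body, and b) a random error is almost annihilated by that tensor. An oracle therefore cannot fully exploit the asymmetry of the body and the error of the query point with the same cut.

The problem is the following. Let $\mu$ be the uniform probability measure on a convex body $\convex\subset\R^d$ or, more generally, a probability measure with a log-concave density. A cut through a point $z$ is guaranteed to remove the fraction
\[
\dep(z)\doteq\inf\{\mu(H): H \text{ a closed halfspace},\ z\in H\}.
\]
By Gr\"unbaum's theorem \cite{Gru60,LV07}, the center of gravity has depth at least $1/e$. We measure the price of using another point by the quantity $\loss(z)$ defined through
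\[
\dep(z)=e^{-1-\loss(z)}.
\]
We want the best bound on $\loss(z)$ when $z$ approximates the center of gravity, and in particular when $z$ is the average $\bar z$ of $m$ independent samples from $\mu$.

\subsection{Related Works}
Our starting point is the Generalized Partition theorem of Louche and Ralaivola \cite[Theorem~2]{LR15}. It states a lower bound $e^{-1}(1-\lambda)^d$, where $\lambda$ is the offset of the cut in units that depend on the body and on the hyperplane. They use it to justify an active learning procedure built on $\bar z$. Nasz\'odi \cite{Nas17} proves a bound of the same form, with the offset measured by the support function. Letwin and Yaskin \cite{LY24} find the sharp bound $(\frac d{d+1})^d(1+\alpha)^{d-1}(1-\alpha d)$ for an offset equal to $\alpha\in(0,1/d)$ times the support function in the opposite direction. In a cube, the coordinates of $\bar z$ have relative size $m^{-1/2}$, so these last two results need $m$ of order at least $d^2$ to guarantee a constant fraction.

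The best guarantee for $\bar z$ that we know of is due to Bertsimas and Vempala \cite{BV04} (see also \cite[Theorem~17]{LeeV18}). In isotropic position,
\begin{equation}
\label{eq:BV}
\dep(z)\ge\frac1e-|z|,\qquad\text{hence}\qquad \E\dep(\bar z)\ge\frac1e-\sqrt{\frac dm}.
\end{equation}
The square root cannot be removed by a bound that depends on $|z|$ alone, because some points do have a loss of order $|z|$. Depth has also been compared with the Cram\'er transform. The bound of Pafis \cite{Paf26} carries a factor $d^{-1/2}$, while that of Brazitikos and Chasapis \cite{BC24} is dimension-free but never exceeds $1/(2e)$.

Our proofs have connections with two other lines of work. Stability results for Gr\"unbaum's theorem \cite{Gro00,TC24} say that an almost extremal body is close to a cone. We need a different stability statement, about a mixed third moment and with a sharp constant. The central limit theorem for convex bodies \cite{Kla07,JLV19} says that a random marginal is almost Gaussian. We need that marginal to be also almost independent of each orthogonal marginal, even one chosen afterwards.

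\subsection{Outline}
Section~\ref{sec:background} fixes notation and lists the results we quote. Section~\ref{sec:results} states the theorems and their consequences for cutting planes, and Section~\ref{sec:examples} shows that they are optimal. The longer proofs are in the Appendix.

\section{Background}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line. The variables $G$ and $\Ex$ are independent, standard Gaussian and standard exponential respectively. The density and distribution function of $G$ are $\varphi$ and $\Phi$. The symbol $o_P(1)$ denotes a term that tends to $0$ in probability.

\subsection{Isotropic Position and Third Moments}
Depth and averages are compatible with affine maps. We may thus assume that $\mu$ is \emph{isotropic}: a vector $\xi\sim\mu$ has mean $0$ and covariance $I$. This normalization is only used in the analysis. The point $z$ is then the approximation error itself.

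\begin{definition}[Third moment matrix]
For $z\in\R^d$, let $T(z)\doteq\E[\ip z\xi\,\xi\xi^\top]$, and let $\tau(z)$ be the largest eigenvalue of $T(z)$.
\end{definition}

\subsection{Facts on Log-Concave Measures}
\begin{enumerate}
\item[(F1)] Log-concavity is preserved by marginals, convolutions and exponential tilts, and the tail function of a log-concave variable is log-concave \cite{LV07}. A nonnegative log-concave variable $Z$ satisfies $\E Z^2\le2(\E Z)^2$ \cite{KPB61}.
\item[(F2)] In dimensions $1$ and $2$, isotropic log-concave densities are bounded by $Ce^{-c|x|}$. Any sequence of them has a subsequence converging weakly to another such density. Along it, all moments converge, and the densities converge locally uniformly off the boundary of the limiting support \cite{KS16,SHD11}.
\item[(F3)] For unit $u$ we have $|\E\ip u\xi^3|\le2$ \cite{BE15}. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so $\|T(z)\|_{\mathrm{op}}\le2|z|$.
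\item[(F4)] Every isotropic log-concave $\xi$ satisfies $\Var g(\xi)\le C\,\E|\nabla g(\xi)|^2$ for locally Lipschitz $g$.
\end{enumerate}
Fact (F4) is the Kannan--Lov\'asz--Simonovits conjecture, recently proved in \cite{BKL26,BK26} and by Song and Zhang. We use two consequences. The first is exponential concentration \cite{GM83}:
\begin{equation}
\label{eq:shell}
\Prob\big(\big||\xi|-\sqrt d\big|>s\big)\le Ce^{-cs}.
\end{equation}
The second is $\Var\ip{M\xi}\xi\le C\|M\|_\HS^2$, first proved by Letwin \cite{Let26}. By duality it reads
\begin{equation}
\label{eq:quad}
\big\|\E[g(\xi)(\xi\xi^\top-I)]\big\|_\HS\le C\,(\E|g(\xi)|^2)^{1/2}.
\end{equation}
Theorem~\ref{th:main} below does not use (F4).

\section{Results}
\label{sec:results}
We first treat an arbitrary approximation of the center of gravity, then averages of random points.

\subsection{Partition of Convex Bodies at Second Order}

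\begin{theorem}[Second-Order Partition]
\label{th:main}
There is a nondecreasing function $\omega:[0,1)\to[0,\infty)$, with $\omega(r)\to0$ as $r\to0$, such that the following holds in every dimension. If $\mu$ is isotropic and log-concave, $|z|<1$ and $|u|=1$, then
\[
\mu\{x:\ip u{x-z}\ge0\}\ \ge\ \exp\Big(-1-\tfrac12\ip{T(z)u}u-\big(\tfrac12+\omega(|z|)\big)|z|^2\Big).
\]
In particular,
\begin{equation}
\label{eq:main}
\loss(z)\le\tfrac12\tau(z)+\big(\tfrac12+\omega(|z|)\big)|z|^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Neither coefficient $\frac12$ can be lowered (Proposition~\ref{prop:sharp}). The range $|z|<1$ is maximal, since the point $1$ has depth $0$ for the law of $1-\Ex$. With the crude bound $\tau(z)\le2|z|$, the theorem already gives $\dep(z)\ge\frac1e-\frac{|z|}e-O(|z|^2)$, which improves the slope in \eqref{eq:BV} to its optimal value. The main gain, however, comes from the fact that $\tau(z)$ is usually far smaller than $|z|$.

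\subsection{Averages of Many Points}

\begin{theorem}[Loss of an Average]
\label{th:many}
There is an absolute constant $C$, and for each $\rho>0$ there is $K$, with the following property. Let $d\ge K$, $m\ge Kd$, and let $\delta\in(0,1)$ satisfy $L\doteq\log(d/\delta)\le d^{1/4}$. For every log-concave $\mu$ on $\R^d$, with probability at least $1-\delta$,
\[
\loss(\bar z)\le(1+\rho)\frac d{2m}+C\sqrt{\frac Lm}.
\]
\end{theorem}
\begin{proof}
The vector $\sqrt m\,\bar z$ is isotropic and log-concave. By \eqref{eq:shell}, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:normz}
|\bar z|^2\le(\sqrt d+CL)^2/m\le(1+Cd^{-1/4})\,d/m .
\end{equation}

We now bound $\tau(\bar z)$. For unit $u$, the symmetry $T(\xi)u=T(u)\xi$ and \eqref{eq:quad} give $\E|T(\xi)u|^2=\|T(u)\|_\HS^2\le C$. That is, $\E T(\xi)^2\preceq CI$. A symmetric matrix $A$ satisfies $e^A\preceq I+A+e^{\|A\|_{\mathrm{op}}}A^2$. Apply this to $A=\theta T(\xi)$ with $0<\theta\le d^{-1/2}$. Using $\E T(\xi)=0$, (F3) and \eqref{eq:shell}, we get for large $d$
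\[
\E e^{\theta T(\xi)}\preceq I+\theta^2e^4\,\E T(\xi)^2+4\theta^2\,\E\big[|\xi|^2e^{2\theta|\xi|};\,|\xi|>2\sqrt d\big]I\preceq e^{C\theta^2}I .
\]
The matrix Chernoff bound \cite{AW02} states that independent copies $A_i$ of a random symmetric $d\times d$ matrix $A$ satisfy $\Prob(\lambda_{\max}(\sum_{i\le m}A_i)\ge a)\le d\,e^{-a}\|\E e^A\|_{\mathrm{op}}^m$. Hence $\Prob(\tau(\bar z)\ge s)\le d\exp(-m\theta s+Cm\theta^2)$. Choosing $\theta=\min(\sqrt{L/m},d^{-1/2})$, we obtain with probability at least $1-\delta/2$
\begin{equation}
\label{eq:tauz}
\tau(\bar z)\le C\sqrt{L/m}+CL\sqrt d/m\le C\sqrt{L/m}+Cd^{-1/4}\,d/m .
\end{equation}
Insert \eqref{eq:normz} and \eqref{eq:tauz} in \eqref{eq:main}, and take $K$ so large that $K^{-1/4}$ and $\omega(\sqrt{2/K})$ are small compared with $\rho$.
\end{proof}

\begin{corollary}[Sample Complexity]
\label{cor:samples}
Let $d\to\infty$ and $\varepsilon\to0$ with $\varepsilon d/\log d\to\infty$, and fix $\gamma\in(0,1)$. If $m\ge(1+\gamma)\frac d{2\varepsilon}$, then for large $d$ and every log-concave $\mu$,
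\[
\dep(\bar z)\ge(1-\varepsilon)/e
\]
with probability at least $1-1/d$. If $m\le(1-\gamma)\frac d{2\varepsilon}$, there are convex bodies for which this inequality fails with probability tending to $1$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:many} with $\rho=\gamma/2$ and $\delta=1/d$. Its last term is $o(\varepsilon)$, so $\loss(\bar z)\le\varepsilon$. The second claim follows from Proposition~\ref{prop:sharp}(ii), because $m=o(d^2)$.
\end{proof}

\subsection{Averages of Few Points}
The bound \eqref{eq:BV} is empty for $m\le e^2d$. For $m<d$, the error $|\bar z|$ typically exceeds $1$, a distance at which some points have depth $0$. The worst-case depth of $\bar z$ can nevertheless be computed exactly.

\begin{definition}[Depth profile]
For $t>0$, let $\prof(t)\doteq\inf_{\sigma\ge0}\Prob\big(\sigma(\Ex-1)+G\ge t\big)$. Conditioning on $G$ gives
\[
\prof(t)=\inf_{\sigma>0}\Big\{1-\Phi(t+\sigma)+e^{-1-t/\sigma+1/(2\sigma^2)}\,\Phi(t+\sigma-1/\sigma)\Big\}.
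\]
\end{definition}

\begin{theorem}[Exact Worst Case]
\label{th:few}
Let $d\to\infty$ and $d/m\to t^2$, with $0<t<\infty$.
\begin{enumerate}
\item[(i)] For every sequence of log-concave measures on $\R^d$, $\dep(\bar z)\ge\prof(t)-o_P(1)$.
\item[(ii)] For the uniform measure on a simplex, $\dep(\bar z)\to\prof(t)$ in probability.
\item[(iii)] We have $0<\prof(t)\le e^{-1-t^2/2}$ for all $t$, and $\prof(t)=1-\Phi(t)$ for $t\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

Thus, with $m=d$ points, every cut through $\bar z$ asymptotically removes at least $1-\Phi(1)\approx15.9\%$ of any convex body. For $t\ge1$, no log-concave measure is asymptotically worse than the Gaussian.

\subsection{Cutting Planes and Active Learning}
Consider a localization algorithm that, at each round, averages $m=\lceil d/t^2\rceil$ fresh uniform points of the current body $\convex^n$ and discards a halfspace containing the average. Theorem~\ref{th:few}(i) holds for every sequence of bodies, so it holds uniformly over bodies. Conditioning round by round gives, for any oracle and any fixed $t>0$,
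\[
\E\vol(\convex^n)\le\big(1-\prof(t)+o(1)\big)^n\vol(\convex^0),
\]
where $o(1)$ refers to $d\to\infty$ and does not depend on $n$.

In the active learning procedure of \cite{LR15}, the queried hyperplane may miss the approximate center $z$ by some distance $\gamma$, measured in isotropic position. Each side then contains a point within $\gamma$ of $z$. If $r\doteq|z|+\gamma<1$, then \eqref{eq:main} and (F3) show that each side carries a fraction at least
\[
\exp\big(-1-\gamma-\tfrac12\tau(z)-(\tfrac12+\omega(r))r^2\big)
\]
of the version space. This much can therefore be removed whichever label is received.

\section{Extremal Examples}
\label{sec:examples}

\begin{proposition}[Optimality]
\label{prop:sharp}
In (ii)--(iv), $d\to\infty$.
\begin{enumerate}
\item[(i)] Neither coefficient $\frac12$ in \eqref{eq:main} can be lowered, even for convex bodies.
\item[(ii)] If $m=o(d^2)$, there are convex bodies for which $\loss(\bar z)\ge(1-o_P(1))\frac d{2m}$.
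\item[(iii)] If $m=o(d^2)$, then for any rule computing a point $\hat z$ from the $m$ samples, there are log-concave measures for which $\loss(\hat z)\ge(1-o_P(1))\frac d{2m}$.
\item[(iv)] If $m\ge d$, there are log-concave measures for which $\loss(\bar z)\ge\frac12\sqrt{(\log d)/m}$ with probability tending to $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mu$ be the product of the uniform measure on an isotropic simplex in $\R^k$ with a measure $\nu$ on $\R^{d-k}$. We take for $\nu$ either the uniform measure on $[-\sqrt3,\sqrt3]^{d-k}$ or the standard Gaussian. In both cases $\int e^{\ip\theta x}d\nu\le e^{|\theta|^2/2}$.

Let $V_0,\dots,V_k$ be $k$ times the barycentric coordinates of the simplex. Since $\Prob(V_i\ge s)=(1-s/k)^k$ on $[0,k]$, we have $\Prob(V_i\ge s)\le e^{-s}$ for all real $s$. Given $z=(z',z'')$, consider the halfspace
\[
\{(x',x''):V_i(x')+\ip{z''}{x''}\ge V_i(z')+|z''|^2\}.
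\]
Integrating first in $x'$, its measure is at most $\exp(-V_i(z')-|z''|^2/2)$. As $\sum_iV_i=k$,
\begin{equation}
\label{eq:example}
\loss(z)\ge\max_iV_i(z')-1+\tfrac12|z''|^2\ge\tfrac12|z''|^2-\tfrac1{k+1}.
\end{equation}

(i) Take the cube and let $k\to\infty$. If $z'=0$, then $T(z)=0$ and the lower bound \eqref{eq:example} tends to $|z|^2/2$. If $z''=0$ and $z'$ points to the $i$-th vertex, then $V_i(z')\to1+|z|$, because the mean and variance of $V_i$ tend to $1$. The lower bound then tends to $|z|$, while $\tau(z)\le2|z|$. In both cases, let $|z|\to0$.

(ii) Take the cube and $k=\lceil\sqrt m\rceil$, so that $k=o(d)$ and $1/k=o(d/m)$. By \eqref{eq:shell}, $|\bar z''|^2=(1+o_P(1))d/m$. Apply \eqref{eq:example}.

(iii) Keep this $k$, and take the Gaussian $\nu$ translated by a random vector $v\sim N(0,dI)$. Given the samples, $v$ is Gaussian with covariance $(m+1/d)^{-1}I$. Among balls of a given radius, the one centered at its mean has the largest probability. So $(m+1/d)|\hat z''-v|^2$ stochastically dominates a $\chi^2_{d-k}$ variable. Apply \eqref{eq:example} with $z''=\hat z''-v$, then fix a value of $v$ by averaging.

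(iv) Let $\xi$ have independent coordinates distributed as $\Ex-1$. Coordinate halfspaces give $\loss(\bar z)\ge\max_i\bar z_i$. By the Berry--Esseen theorem, $\Prob(\sqrt m\,\bar z_i\ge\frac12\sqrt{\log d})\ge d^{-1/4}$ for large $d$, and these $d$ events are independent.
\end{proof}

\section{Conclusion and Future Directions}
An approximate center of gravity loses volume at first order only through the third moments of the body. For an average of $m\gg d$ points in high dimension, the worst-case loss over log-concave measures therefore has order $d/m+\sqrt{(\log d)/m}$, instead of $\sqrt{d/m}$. For $m$ proportional to $d$, the worst-case depth tends to $\prof(\sqrt{d/m})$ and is attained by the simplex.

Our function $\omega$ comes from a compactness argument, and an explicit one is needed before the bounds can be evaluated in a given dimension. Our baseline is the dimension-free constant $1/e$, so it would also be interesting to have a version relative to $(\frac d{d+1})^d$. Finally, we assumed independent samples. Theorem~\ref{th:main} applies to any point, and reduces the case of a correlated random walk to bounding $|z|$ and $\tau(z)$.

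\begin{thebibliography}{99}
\small
\bibitem{AW02} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, 2002.
\bibitem{BK26} K.~Balasubramanian and S.~Kasiviswanathan, ``A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures,'' arXiv:2610.07728.
\bibitem{BV04} D.~Bertsimas and S.~Vempala, ``Solving convex programs by random walks,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{BKL26} P.~Bizeul, B.~Klartag and J.~Lehec, ``Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture,'' arXiv:2610.05474.
\bibitem{BC24} S.~Brazitikos and G.~Chasapis, ``Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications,'' arXiv:2405.07253.
\bibitem{BE15} S.~Bubeck and R.~Eldan, ``The entropic barrier: a simple and optimal universal self-concordant barrier,'' \emph{COLT}, 2015.
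\bibitem{Dub77} S.~Dubuc, ``Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales,'' \emph{Ann. Inst. Fourier}, vol.~27, 1977.
\bibitem{Gro00} H.~Groemer, ``Stability theorems for two measures of symmetry,'' \emph{Discrete Comput. Geom.}, vol.~24, 2000.
\bibitem{GM83} M.~Gromov and V.~Milman, ``A topological application of the isoperimetric inequality,'' \emph{Amer. J. Math.}, vol.~105, 1983.
\bibitem{Gru60} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{JLV19} H.~Jiang, Y.~T. Lee and S.~Vempala, ``A generalized central limit conjecture for convex bodies,'' arXiv:1909.13127.
\bibitem{KPB61} S.~Karlin, F.~Proschan and R.~Barlow, ``Moment inequalities of P\'olya frequency functions,'' \emph{Pacific J. Math.}, vol.~11, 1961.
\bibitem{KS16} A.~Kim and R.~Samworth, ``Global rates of convergence in log-concave density estimation,'' \emph{Ann. Statist.}, vol.~44, 2016.
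\bibitem{Kla07} B.~Klartag, ``A central limit theorem for convex sets,'' \emph{Invent. Math.}, vol.~168, 2007.
\bibitem{Lat06} R.~Lata{\l}a, ``Estimates of moments and tails of Gaussian chaoses,'' \emph{Ann. Probab.}, vol.~34, 2006.
\bibitem{LeeV18} Y.~T. Lee and S.~Vempala, ``The Kannan--Lov\'asz--Simonovits conjecture,'' arXiv:1807.03465.
\bibitem{Let26} B.~Letwin, ``The KLS constant is $O(\log^{1/4}n)$,'' arXiv:2607.24164.
\bibitem{LY24} B.~Letwin and V.~Yaskin, ``A generalization of Gr\"unbaum's inequality,'' arXiv:2410.04741.
\bibitem{LR15} U.~Louche and L.~Ralaivola, ``From cutting planes algorithms to compression schemes and active learning,'' arXiv:1508.02986.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\bibitem{Nas17} M.~Nasz\'odi, ``Approximating a convex body by a polytope using the epsilon-net theorem,'' arXiv:1705.07754.
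\bibitem{Paf26} M.~Pafis, ``Cram\'er transform, half-space depth and threshold phenomena for convex bodies,'' arXiv:2608.29972.
\bibitem{SHD11} D.~Schuhmacher, A.~H\"usler and L.~D\"umbgen, ``Multivariate log-concave distributions as a nearly parametric model,'' \emph{Stat. Risk Model.}, vol.~28, 2011.
\bibitem{TC24} L.~Tanganelli Castrill\'on, ``An improved stability result for Gr\"unbaum's inequality,'' arXiv:2410.12072.
\end{thebibliography}

\appendices

\section{Preliminaries}
\label{app:prelim}
This part collects the tools for Appendix~\ref{app:main}, which proves Theorem~\ref{th:main}. Appendix~\ref{app:few} proves Theorem~\ref{th:few} and can be read independently.

\subsection{Slopes of Nonnegative Functions}
We use two forms of the classical observation, known as Glaeser's inequality, that a nonnegative function has a small slope where it is small.
\begin{enumerate}
\item[(O1)] Let $0<\alpha_n\to0$ and $\gamma\ge0$. Suppose that $\alpha_n+\beta_ns_n+(\gamma+o(1))s_n^2/2\ge0$ for every sequence $s_n\to0$. Then $\beta_n^2\le(2\gamma+o(1))\alpha_n$. Indeed, take $s_n=\pm\sqrt{2\alpha_n/\gamma'}$ for any fixed $\gamma'>\gamma$.
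\item[(O2)] If $0\le g\le A$ and $|g''|\le A$ on $[-c,c]$, then $g'(0)^2\le CA\,g(0)$. Indeed, expand $g$ at the points $\pm c\sqrt{g(0)/A}$; if $g(0)=0$, then $g'(0)=0$.
\end{enumerate}

\subsection{The Extremal Case}

\begin{lemma}
\label{lem:rigid}
If $(X,Y)$ is isotropic and log-concave in $\R^2$ and $X$ has the law of $\Ex-1$, then $X$ and $Y$ are independent.
\end{lemma}
\begin{proof}
Let $p$ be the density and let $-1<x<x'$. The sections $p(x,\cdot)$, $p(x',\cdot)$ and $p(\frac{x+x'}2,\cdot)$ satisfy the hypothesis of the Pr\'ekopa--Leindler inequality. Since $\int p(x,y)dy=e^{-1-x}$, they give equality in it. By Dubuc's description of the equality case \cite{Dub77}, the first two sections, normalized, are translates of the third by opposite amounts. Hence $p(x,y)=e^{-1-x}g(y-v(x))$, where $v(x)=\E[Y\mid X=x]$ is measurable and midpoint-affine, hence affine. The conditions $\E Y=\E XY=0$ force $v=0$.
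\end{proof}

\subsection{Setting}
Let $(X,Y)$ be isotropic in $\R^2$, with log-concave density $p$. Let $f$ be the density of $X$, and set
\[
F(x)\doteq\Prob(X\ge x),\qquad\psi\doteq-\log F,\qquad h\doteq f/F,\qquad h_0\doteq h(0),\qquad\eta\doteq1-\psi(0).
\]
The function $\psi$ is convex with derivative $h$, and $W\doteq\psi(X)$ is standard exponential. Write the tangent of $\psi$ at $0$ as $\ell(x)=\psi(0)+h_0x=h_0(x-x_0)$. Then
\begin{equation}
\label{eq:gap}
W\ge\ell(X),\qquad\E[W-\ell(X)]=\eta .
\end{equation}
In particular $\eta\ge0$, which is the well-known proof of Gr\"unbaum's inequality $F(0)\ge1/e$ by Jensen's inequality.

\section{Second-Order Volume Reduction}
\label{app:main}

\begin{lemma}[Sharp Stability]
\label{lem:stab}
Along any sequence of such pairs $(X,Y)$ with $\eta\to0$, the following hold for large indices:
\begin{enumerate}
\item[(a)] $h_0-\frac12\E X^3=O(\eta^{3/4})$;
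\item[(b)] $\psi(x)\le\ell(x)+C\eta|x|$ for $|x|\le1/4$;
\item[(c)] $|\E X^2Y|\le(2+o(1))\sqrt{2\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index of the sequence.

\emph{Step 1: the marginal.} We have $h_0\le ef(0)\le C$, so each moment of $\ell(X)$ is bounded. For $Z,P\ge0$, H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\E ZP\le(\E Z)^{3/4}(\E ZP^4)^{1/4}.
\end{equation}
With $Z=W-\ell(X)$, it yields $\E\ell(X)^k=\E W^k+O(\eta^{3/4})$ for $k\le3$. Comparing central moments,
\[
h_0^2=1+O(\eta^{3/4}),\qquad h_0^3\,\E X^3=2+O(\eta^{3/4}).
\]
This proves (a). It also shows that $x_0\to-1$ and $\E|X-(W-1)|\to0$. By (F2), on $J\doteq[-\frac12,\frac12]$ both $f$ and $F$ converge uniformly to $e^{-1-x}$.

Put $\Delta\doteq h_0F-f$. By \eqref{eq:gap} and Fubini's theorem,
\[
\eta=\int_0^\infty(f-h_0F)\,dx+\int_{-\infty}^0(h_0-h)(1-F)\,dx\ge\int_\R|\Delta|(1-F)\,dx .
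\]
Since $1-F\ge1-e^{-\ell}$, we get
\begin{equation}
\label{eq:Delta}
\int_{x_0}^\infty|\Delta(x)|\min(x-x_0,1)\,dx\le C\eta,\qquad\text{and so}\qquad\int_J|h-h_0|\le C\eta .
\end{equation}
As $h$ is monotone, $|h-h_0|\le C\eta$ on $[-\frac14,\frac14]$, which proves (b).

Finally, $W\ge0$ and \eqref{eq:gap} give $h_0\E(x_0-X)_+\le\eta$. By \eqref{eq:holder},
\begin{equation}
\label{eq:left}
\E|Y|(x_0-X)_+^k=O(\eta^{3/4}),\qquad k=1,2 .
\end{equation}

It remains to prove (c). If $\eta=0$, then $X=W-1$ and $\E X^2Y=0$ by Lemma~\ref{lem:rigid}. So we assume $\eta>0$. Passing to a subsequence, we also assume that $p$ converges as in (F2). By Lemma~\ref{lem:rigid}, the limit is a product density with first factor $e^{-1-x}$ on $(-1,\infty)$. Define
\[
q(x)\doteq\int y\,p(x,y)\,dy,\qquad Q(x)\doteq\int_x^\infty q,\qquad a\doteq\frac{q(0)}{F(0)},\qquad b\doteq\frac{Q(0)}{F(0)} .
\]

\emph{Step 2: tilting the monotonicity of $h$.} For $|\theta|\le c$, the function $f_\theta(x)\doteq\int e^{\theta y}p(x,y)dy$ is log-concave. With $F_\theta(x)\doteq\int_x^\infty f_\theta$, the ratio $f_\theta/F_\theta$ is therefore nondecreasing. So, for fixed $x$, the function
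\[
N_x(\theta)\doteq f_\theta(0)F_\theta(x)-f_\theta(x)F_\theta(0)
\]
does not change sign on $[-c,c]$. We have $N_x(0)=F(0)\Delta(x)$ and $N_x'(0)=F(0)r(x)$, where
\begin{equation}
\label{eq:r}
r\doteq aF+h_0Q-q-bf .
\end{equation}
By (F2), $|N_x|$ and $|N_x''|$ are at most $Ce^{-cx}$ for $x\ge-2$. By (O2) we may thus write $r(x)^2=\epsilon(x)e^{-cx}|\Delta(x)|$, with $0\le\epsilon(x)\le C$ and $\epsilon(x)=0$ where $\Delta(x)=0$.

Fix $x>-1$. For the limiting product density, $N_x$ vanishes identically. By dominated convergence, $N_x(0)\to0$ and $N_x''(\theta)\to0$ whenever $\theta\to0$ along the sequence. Then (O1) with $\gamma=0$ shows that $\epsilon(x)\to0$. The Cauchy--Schwarz inequality, \eqref{eq:Delta} and dominated convergence now give
\begin{equation}
\label{eq:rsmall}
\int_{x_0}^\infty(x-x_0)|r|\,dx\le\Big(C\eta\int_{x_0}^\infty\frac{(x-x_0)^2\,\epsilon(x)e^{-cx}}{\min(x-x_0,1)}\,dx\Big)^{1/2}=o(\sqrt\eta).
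\end{equation}

\emph{Step 3: tilting Gr\"unbaum's inequality.} Let $\Prob_\theta$ have density proportional to $e^{\theta y}p(x,y)$, and let $\theta\to0$ along the sequence. For the limiting product density, tilting does not change the law of $X$. So the second derivatives in $\theta$ of $\Prob_\theta(X\ge0)$ and of $\E_\theta X$ tend to $0$. Since $\E Y=\E XY=0$, Taylor's formula gives
\[
\Prob_\theta(X\ge0)=F(0)+\theta Q(0)+o(\theta^2),\qquad\E_\theta X=o(\theta^2).
\]
Under $\Prob_\theta$, the density of $X$ is at most $C$ and $\Prob_\theta(X\ge\E_\theta X)\ge1/e$. Also $F(0)-1/e=(e^\eta-1)/e\le\eta$. Hence $\eta+\theta Q(0)+o(\theta^2)\ge0$, and (O1) yields
\begin{equation}
\label{eq:b}
b=o(\sqrt\eta).
\end{equation}

\emph{Step 4: rotating Gr\"unbaum's inequality.} Fix a smooth even probability density $\kappa$ supported in the interior of $J$. For $|s|\le1/10$, let $Z_s\doteq X+sY$ and $H_s(x)\doteq\Prob(Z_s\ge x)$. The variable $Z_s$ is centered, and $\min_x\E|\Ex-x|=\log2>\frac12+\frac1{10}$. So, for large indices and all $x$,
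\[
\E|Z_s-x|\ge\max(\tfrac12,|x|)\ge\int|y-x|\,\kappa(y)\,dy .
\]
This means that $Z_s$ dominates $\kappa$ in the convex order. Applying it to the convex function $-\log H_s$, whose mean under the law of $Z_s$ is $1$, we get
\[
0\le1+\int\kappa\log H_s\le1+\int\kappa\log F+\int\kappa\,\frac{H_s-F}F\le\eta+\E g(X+sY)-\E g(X).
\]
Here $g(x)\doteq\int_{-\infty}^x\kappa/F$, and the last step uses $\int\kappa\log F\le\log F(0)$.

The function $g''=(\kappa'+\kappa h)/F$ converges uniformly to $(\kappa'+\kappa)e^{1+x}$. By independence in the limit, $\E Y^2g''(X+sY)\to\int(\kappa'+\kappa)=1$ whenever $s\to0$ along the sequence. Moreover $\E Yg'(X)=\int\kappa q/F$. Thus (O1) with $\gamma=1$ gives
\begin{equation}
\label{eq:rot}
\Big|\int\kappa\,q/F\Big|\le(1+o(1))\sqrt{2\eta}.
\end{equation}

We now compare this integral with $a$. On $J$, the function $v\doteq Q/F$ is bounded and $v'=hv-q/F$. So \eqref{eq:r} can be written as
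\[
v'+a=r/F+(h-h_0)v+bh .
\]
By \eqref{eq:Delta}, \eqref{eq:rsmall} and \eqref{eq:b}, the right-hand side is $o(\sqrt\eta)$ in $L^1(J)$. As $v(0)=b$, we get $v(x)=-ax+o(\sqrt\eta)$ uniformly on $J$. Now integrate $q/F=a+h_0v-bh-r/F$ against $\kappa$. Since $\kappa$ is even, the result is $a+o(\sqrt\eta)$. By \eqref{eq:rot},
\begin{equation}
\label{eq:a}
|a|\le(1+o(1))\sqrt{2\eta}.
\end{equation}

\emph{Step 5: conclusion.} Let $U\doteq(X-x_0)_+$. Multiply \eqref{eq:r} by $x-x_0$ and integrate over $(x_0,\infty)$. By \eqref{eq:rsmall},
\[
\tfrac12a\,\E U^2+\tfrac12h_0\,\E YU^2-\E YU-b\,\E U=o(\sqrt\eta).
\]
From $\E Y=\E XY=0$ and \eqref{eq:left}, we have $\E YU=o(\sqrt\eta)$ and $\E YU^2=\E X^2Y+o(\sqrt\eta)$. Also $\E U^2\to2$ and $h_0\to1$. With \eqref{eq:b}, this gives $\E X^2Y=-(2+o(1))a+o(\sqrt\eta)$, and (c) follows from \eqref{eq:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
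We may assume $d\ge2$, by adding an independent Gaussian coordinate. Write $z=z_1u+z_2w$, with $w$ a unit vector orthogonal to $u$, and let $X=\ip u\xi$ and $Y=\ip w\xi$. The claim is that
\[
R\doteq\psi(z_1)-1-\tfrac12\big(z_1\E X^3+z_2\E X^2Y\big)\le\big(\tfrac12+\omega(|z|)\big)|z|^2 .
\]
For $z=0$ this is Gr\"unbaum's inequality. Set $\omega(0)=0$, and let $\omega(r)$ be the supremum of $(R/|z|^2-\frac12)_+$ over all isotropic log-concave pairs and all $0<|z|\le r$.

Suppose that $\omega(r)$ does not tend to $0$. Then there are $\rho>0$ and a sequence with $|z|\to0$ and $R>(\frac12+\rho)|z|^2$. Since $f\le C$ and $F(0)\ge1/e$, we have $R=-\eta+O(|z|)$, so $\eta\to0$. Lemma~\ref{lem:stab} then gives
\begin{align*}
R&\le-\eta+C\eta^{3/4}|z_1|+(1+o(1))\sqrt{2\eta}\,|z_2|\\
&\le-\eta+(1+o(1))\sqrt{2\eta}\,|z|\ \le\ \big(\tfrac12+o(1)\big)|z|^2,
\end{align*}
which is a contradiction.

To see that $\omega(r)$ is finite for every $r<1$, it now suffices to bound $F(r)$ away from $0$ uniformly. If this were impossible, (F2) would provide an isotropic log-concave $X$ with $X\le r$ almost surely. Applying (F1) to $r-X$ would give $1+r^2\le2r^2$, which is false.
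\end{proof}

\section{Volume Reduction with Few Points}
\label{app:few}
We first show that the marginal of $\mu$ along $\bar z$ is asymptotically Gaussian and independent of any orthogonal marginal. We then solve the resulting one-dimensional problem.

\subsection{Cumulants in the Direction of the Error}
Let $\Lambda(\theta)\doteq\log\E e^{\ip\theta\xi}$. Its $k$-th derivative at $0$ is the cumulant tensor $\Gamma_k$, a symmetric $k$-linear form. Set
\[
\|z\|_{(k)}\doteq\sup\{|\Gamma_k(w_1,\dots,w_{k-1},z)|:|w_1|,\dots,|w_{k-1}|\le1\}.
\]
The packing argument below is the Gaussian shift from Talagrand's proof of the dual Sudakov inequality, which Lata{\l}a \cite{Lat06} applied to multilinear forms.

\begin{lemma}
\label{lem:cumulants}
Let $d\to\infty$ and $d/m\to t^2\in(0,\infty)$. For any sequence of isotropic log-concave measures and any fixed $k\ge3$, $\|\bar z\|_{(k)}\to0$ in probability.
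\end{lemma}
\begin{proof}
Let $|w|=1$ and let $s$ be complex with $|s|\le c$. By (F2), the function $g(\xi)\doteq e^{s\ip w\xi}/\E e^{s\ip w\xi}$ is well defined and $\E|g|^2\le C$. We have
\[
\nabla^2\Lambda(sw)-I=\E[g(\xi)(\xi\xi^\top-I)]-\E[g(\xi)\xi]\,\E[g(\xi)\xi]^\top .
\]
By \eqref{eq:quad} and isotropy, this matrix has Hilbert--Schmidt norm at most $C$. Cauchy's estimates in $s$, followed by polarization in $w$, give a constant $B$ depending only on $k$ such that
\begin{equation}
\label{eq:B}
\|\Gamma_k(w_1,\dots,w_{k-2},\cdot,\cdot)\|_\HS\le B\qquad\text{whenever all }|w_j|\le1 .
\end{equation}

Let $n=k-1$. For $\mathbf w=(w_1,\dots,w_n)$, view $P(\mathbf w)\doteq\Gamma_k(w_1,\dots,w_n,\cdot)$ as a vector of $\R^d$. Let $\mathcal P$ be the set of these vectors when all $|w_j|\le1$. Its elements have norm at most $B$, and $\|z\|_{(k)}=\sup_{v\in\mathcal P}|\ip vz|$.

Fix $\varepsilon,A>0$, and let $\mathbf g=(g_1,\dots,g_n)$ have independent $N(0,\frac AdI)$ components. Expand $P(\mathbf w+\mathbf g)$ by multilinearity. The terms are orthogonal in $L^2$. A term with $j\ge1$ Gaussian arguments has second moment at most $(A/d)^jd^{j-1}B^2$, as one sees by expanding $j-1$ of them in a basis and applying \eqref{eq:B}. Hence
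\[
\E|P(\mathbf w+\mathbf g)-P(\mathbf w)|^2\le(1+A)^nB^2/d .
\]
Suppose that $P(\mathbf w^1),\dots,P(\mathbf w^N)\in\mathcal P$ are at mutual distances at least $\varepsilon$. The sets $\Omega_i\doteq\{\mathbf y:|P(\mathbf y)-P(\mathbf w^i)|<\varepsilon/2\}$ are disjoint. For large $d$, the Markov and Cauchy--Schwarz inequalities give
\[
\tfrac14\le\Prob(\mathbf w^i+\mathbf g\in\Omega_i)^2\le e^{nd/A}\,\Prob(\mathbf g\in\Omega_i).
\]
Summing over $i$, we get $N\le4e^{nd/A}$. Since $A$ is arbitrary, $\mathcal P$ has an $\varepsilon$-net of size $e^{o(d)}$.

For each $v$ in the net, $\ip v{\bar z}$ is an average of $m$ independent centered variables with exponential tails. By Bernstein's inequality, $\Prob(|\ip v{\bar z}|>\varepsilon)\le2e^{-c'm}$, where $c'>0$ depends only on $\varepsilon$ and $B$. A union bound gives $\|\bar z\|_{(k)}\le\varepsilon(1+|\bar z|)$ with probability tending to $1$. Finally, $|\bar z|\to t$ in probability by \eqref{eq:shell}.
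\end{proof}

\subsection{The One-Dimensional Problem}
The next lemma compares $S$ with an exponential variable by counting sign changes, a technique familiar from \cite{KPB61}.

\begin{lemma}
\label{lem:1d}
Let $t>0$, and let $S$ be a centered log-concave variable, or zero, independent of $G$. Then $\Prob(S+G\ge t)\ge\prof(t)$.
\end{lemma}
\begin{proof}
Let $F$ be the tail function of $S$. Suppose that we find $\widetilde S=\sigma(\Ex-1)$, with $\sigma\ge0$ and tail function $\widetilde F$, and $r\ge0$, such that
\begin{equation}
\label{eq:signs}
F\ge\widetilde F\ \text{ where }|x-t|<r,\qquad F\le\widetilde F\ \text{ where }|x-t|>r .
\end{equation}
The lemma then follows, because
\[
\Prob(S+G\ge t)-\Prob(\widetilde S+G\ge t)=\int\varphi(x-t)(F-\widetilde F)\,dx\ge\varphi(r)\int(F-\widetilde F)\,dx=0 .
\]

Let $M$ be the right end of the support of $S$. If $M\le2t$, take $\sigma=0$ and $r=t$.

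Otherwise, for $0<r<M-t$, let $\ell_r$ be the affine function that agrees with $\psi=-\log F$ at $t\pm r$, and let $\ell_0$ be the tangent at $t$. The slope $\lambda_r$ of $\ell_r$ is positive. The variable $S_r\doteq\ell_r^{-1}(\Ex)$ has tail $\min(1,e^{-\ell_r})$, which satisfies \eqref{eq:signs} since $\psi$ is convex and nonnegative. It remains to choose $r$ so that $S_r$ is centered.

The mean $\E S_r=\ell_r^{-1}(1)$ is continuous in $r$, and $\E S_0\ge\E S=0$ by \eqref{eq:signs}. Since $\ell_r(t-r)\ge0$, we also have $\E S_r\le t-r+1/\lambda_r$. Let $r\to M-t$. If $M$ is finite, then $\lambda_r\to\infty$ and this bound tends to $2t-M<0$. If $M$ is infinite, then $\psi$ grows at least linearly, so $\lambda_r$ stays away from $0$ and the bound tends to $-\infty$. In both cases $\E S_r=0$ for some $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:few}}
\begin{proof}[Proof of (iii)]
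Since $\Prob(\Ex\ge x)\le e^{-x}$ for all real $x$, the choice $\sigma=1/t$ gives $\prof(t)\le\E e^{-1-t(t-G)}=e^{-1-t^2/2}$. The event $\{\Ex\ge1,\,G\ge t\}$ shows that $\prof(t)\ge(1-\Phi(t))/e>0$.

Now let $t\ge1$, $\sigma>0$ and $s=1/\sigma$. Comparing tails as in Lemma~\ref{lem:1d},
\[
\frac{\Prob(\sigma(\Ex-1)+G\ge t)-\Prob(G\ge t)}{\varphi(t)}=\int_0^\infty e^{tx-x^2/2}e^{-1-sx}dx-\int_0^\sigma e^{-tx-x^2/2}(1-e^{-1+sx})\,dx .
\]
Let $\mathcal M(y)\doteq\int_0^\infty e^{-yx-x^2/2}dx=(1-\Phi(y))/\varphi(y)$. The first integral is at least $e^{-1}\mathcal M(s-1)$. The second is at most $e^{-1}\min(1/s,(e-1)\mathcal M(1))$. If $s\le1$, then
\[
\mathcal M(s-1)\ge\sqrt{\pi/2}>1.25>(e-1)\mathcal M(1),
\]
because $\mathcal M(1)<0.66$. If $s\ge1$, Jensen's inequality for the density $se^{-sx}$ gives $\mathcal M(s-1)\ge s^{-1}e^{1/s-1/s^2}\ge1/s$. So the difference is nonnegative, and the infimum defining $\prof(t)$ is attained at $\sigma=0$.
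\end{proof}

\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:cumulants}, \eqref{eq:shell} and a diagonal argument, there are events of probability tending to $1$ on which, uniformly, $|\bar z|\to t$ and $\|\bar z\|_{(k)}\to0$ for each $k\ge3$. It suffices to consider a deterministic sequence of points $z$ with these properties, and an arbitrary sequence of unit normals $u$.

Put $\theta=z/|z|$ and write $u=\alpha\theta+\beta w$, with $w$ a unit vector orthogonal to $\theta$. By (F2), any subsequence has a further subsequence along which $\alpha$ and $\beta$ converge and $(\ip\theta\xi,\ip w\xi)$ converges, with all its moments, to an isotropic log-concave pair. In the limit, every cumulant of order at least $3$ that involves the first coordinate is zero. The Laplace transform of the limit is finite near the origin, so the limit is $(G,S)$ with $S$ centered, log-concave and independent of $G$. Keeping the names $\alpha,\beta$ for their limits,
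\begin{equation}
\label{eq:limit}
\mu\{x:\ip u{x-z}\ge0\}\to\Prob(\alpha G+\beta S\ge\alpha t).
\end{equation}
If $\alpha\le0$, this is at least $1/e\ge\prof(t)$, by Gr\"unbaum's inequality and (iii). If $\alpha>0$, it is at least $\prof(t)$ by Lemma~\ref{lem:1d} applied to $\beta S/\alpha$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $w_0$ be the unit vector pointing to a fixed vertex of the isotropic simplex. The tail formula for $V_i$ in Section~\ref{sec:examples} shows that $\ip{w_0}\xi$ converges in law to $\Ex-1$. The variable $\ip{w_0}{\bar z}$ has variance $1/m$, so we may add the condition $\ip{w_0}\theta\to0$ to the events above. Let $w$ be the normalized projection of $w_0$ on $\theta^\perp$. Then $|w-w_0|\to0$, so $S$ has the law of $\Ex-1$. Taking $u$ proportional to $\theta+\sigma w$ in \eqref{eq:limit} gives
\[
\dep(\bar z)\le\Prob(G+\sigma(\Ex-1)\ge t)+o_P(1)
\]
for each fixed $\sigma\ge0$. Together with (i), this proves the claim.
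\end{proof}

\end{document}
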